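# Wide ReLU Networks in the Kernel Regime Provably Become Robust on Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks trained on $K$ orthonormal Gaussian clusters are known to fail against $\ell_2$-attacks of radius $O(1/\sqrt K)$. The known remedies change the activation or the labels. This paper shows that, in the kernel regime, the noise already present in the data is a remedy. We study gradient flow on a two-layer ReLU network with the square loss, unit-normalized inputs, and width and sample size polynomial in the training horizon.

First, consider any $K$ unit centers in $\mathbb R^D$ that are pairwise $\Delta$-separated in angle and span at most $D^{1/3}$ dimensions, with noise of norm $\alpha\le\Delta$. After a polynomial burn-in and until time $\exp(D^{1/3})$, the robust radius at time $t$ is at least $c\alpha(K/\Delta)^{-C\log D/\log t}$. It thus reaches $\Omega(\alpha)$ in quasi-polynomial time. In the worst case the exponent is tight up to a constant factor.

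Second, for orthonormal centers with balanced classes and $D\ge K^8$, we find an explicit time $t^*=\Theta(D\log K)$ at which the radius jumps from $o(1)$ to nearly the optimal $\sqrt2/2$. It stays there at least until time $DK^{1/3}$.

## 1. Introduction

Can a network become robust without ever seeing an adversarial example? On multi-cluster data, the results for ReLU networks have been negative. Frei et al. (2023) show that the margin-maximizing bias of two-layer ReLU networks gives robust radius $O(1/\sqrt K)$ on $K$ nearly orthogonal clusters. Li et al. (2025) trace this to neurons that average the cluster centers.

Min & Vidal (2024; 2025) obtain a positive answer by changing the architecture. On orthonormal clusters no classifier withstands radius $\sqrt2/2$, and gradient flow on a normalized polynomial ReLU (pReLU) network nearly attains this radius. Their theorem needs orthonormal centers, small noise, and an initialization condition that random weights do not meet.

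Two questions remain. *Is a new architecture necessary? What does standard training achieve when the centers are not orthonormal?* We address both in the kernel regime, by following training long after the clean error has vanished.

**Gaussian mixture model.** Let $\mu_1,\dots,\mu_K\in\mathbb R^D$ be unit vectors with labels $y_k\in\{\pm1\}$. A sample is generated by
$$k\sim\mathrm{Unif}([K]),\qquad x\sim\mathcal N(\mu_k,\alpha^2I/D),\qquad y=y_k. \tag{1}$$
The noise has norm about $\alpha$, but its size in any one direction is only $\alpha/\sqrt D$.

**Random noise gives adversarial robustness.** Tolerance of random noise usually protects against attacks about $\sqrt D$ times smaller (Fawzi et al., 2016; Cohen et al., 2019). Long training recovers this whole factor.

**Theorem** (Theorems 1 & 2, informal). *Fix $\alpha$, and take centers that are pairwise separated by at least $\alpha$ and span at most $D^{1/3}$ dimensions. After a polynomial burn-in, kernel-regime training on the square loss for time $D^M\le\exp(D^{1/3})$ gives robust radius $\Omega(K^{-C/M})$. For some such mixtures the radius is $O(K^{-c/M})$.*

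In the worst case, constant robustness therefore costs time $D^{\Theta(\log K)}$.

**Learning optimal robust networks.** On the model of Min & Vidal the effect is much faster, and the radius is optimal.

**Theorem** (Theorem 3, informal). *Take orthonormal centers, balanced classes, any fixed $\alpha>0$, and $D\ge K^8$. The same training is accurate but fragile shortly before an explicit time $t^*=\Theta(D\log K)$. From shortly after $t^*$ until time $DK^{1/3}$, it is robust at radius arbitrarily close to $\sqrt2/2$.*

**Notation.** Write $\hat x=x/\|x\|$ and $\rho=(1+\alpha^2)^{-1/2}$. Let $E$ be the span of the centers, $d=\dim E$, and $P,P^\perp$ the projections onto $E,E^\perp$. Expectation within cluster $k$ is $\mathbb E_k$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constant $a_*$ of Assumption 2. Throughout, $D$ exceeds a threshold depending on $\alpha$ and $a_*$.

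## 2. Robust Classifiers for Separated Gaussian Mixtures

We first show that a very good fit is possible at moderate norm, and that such a fit forces robustness.

**Assumption 1** (Separated mixture). *We have $K\ge2$, $0<\alpha\le\Delta\le1$, $d\le D^{1/3}$, and $\langle\mu_k,\mu_l\rangle^2\le1-\Delta^2$ for all $k\ne l$.*

The labels are arbitrary, and $K$ may exceed $D$.

**Loss and robustness.** For a function $f$ on the unit sphere, define
$$L(f)=\tfrac12\,\mathbb E\big(f(\hat x)-y\big)^2,\qquad \mathrm{mar}_r(f;x,y)=\inf_{\|x'-x\|\le r}y\,f(\hat x').$$
A positive margin means that no attack of radius $r$ on the raw input succeeds.

**Function class.** Let $\kappa(s)=\sum_{j\ge0}a_js^j$.

**Assumption 2** (Kernel). *We have $a_j\ge0$, $\sum_ja_j=1$, and $a_j\ge a_*j^{-3}$ for $j=1$ and all even $j\ge2$, where $a_*>0$.*

The normalized tangent kernel of a bias-free ReLU network of any fixed depth satisfies this (Appendix E). Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(\langle x,x'\rangle)$ on the unit ball, with feature map $\phi(x)=\kappa(\langle x,\cdot\rangle)$. Its elements are
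$$f(x)=\sum_j\langle f^{(j)},x^{\otimes j}\rangle,\qquad \|f\|^2=\sum_j\|f^{(j)}\|^2/a_j,$$
where the $f^{(j)}$ are symmetric tensors. By Cauchy–Schwarz, $|f|\le\|f\|$ on the complex unit ball. Call $f$ *invariant* if it is unchanged by orthogonal maps that fix $E$ pointwise.

**Proposition 1** (Flat classifiers exist). *Under Assumptions 1 and 2, for every integer $1\le m\le D^{1/3}$ there is $g\in\mathcal H$ with*
$$\|g\|\le B_m:=C^m(K/\Delta)^C,\qquad L(g)\le B_m^2D^{-m/2}.$$

**Proposition 2** (Fit implies robustness). *Under Assumptions 1 and 2, let $B\ge1$ and let $1\le m\le D^{1/3}$ be an integer. Suppose $f$ is invariant, $\|f\|\le B$, and $\mathbb E_k(f(\hat x)-y_k)^2\le B^2D^{-m}$. Then for $D^{-1/4}\le s\le1/2$,*
$$|f(\hat x')-y_k|\le4B(Cs)^{m/7}$$
*at every $x'$ satisfying*
$$\|Px'-\mu_k\|\le s\alpha,\qquad \big|\|P^\perp x'\|-\alpha\big|\le s\alpha. \tag{2}$$

The proofs are in Appendix B.

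**Interpreting the two bounds.** Each gain of a power of $D$ in the loss costs only a constant factor in the norm, and the factor depending on $K$ is paid once. Proposition 2 gives a radius of order $\alpha B^{-7/m}$, so the dependence on $K$ fades as $m$ grows.

## 3. Robust Classifiers Obtained via Gradient Flow

### 3.1. Preliminaries: training wide ReLU networks

**Network and initialization.** With $\sigma=\max\{\cdot,0\}$ and even width $h$, let
$$f(x;\theta)=\frac1{\sqrt h}\sum_{j=1}^hv_j\,\sigma(\langle w_j,x\rangle).$$
Neurons are initialized in independent pairs $(w,1),(w,-1)$ with $w\sim\mathcal N(0,I)$. This usual device makes the initial output zero (Chizat et al., 2019). The network is homogeneous in $x$, so normalizing a test input does not change its predicted label.

**Gradient flow.** Given $n$ independent samples from (1), let $\widehat L(f)=\frac1{2n}\sum_i(f(\hat x_i)-y_i)^2$. Both layers follow $\dot\theta=-\nabla_\theta\widehat L(f(\cdot;\theta))$. We allow any absolutely continuous solution, with $\sigma'(0)\in[0,1]$.

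**Kernel flows.** Let $f_t$ and $\hat f_t$ be the gradient flows of $L$ and $\widehat L$ in $\mathcal H$, started at zero.

**Proposition 3.** *Let $\kappa(s)=\frac1{2\pi}\big(\sqrt{1-s^2}+2s(\pi-\arccos s)\big)$, $T\ge D$, $n\ge T^3$ and $h\ge T^{10}$. With probability $1-O(T^{-1/4})$,*
$$\sup_{t\le T}\ \sup_{\|x\|=1}|f(x;\theta(t))-f_t(x)|\le2T^{-1/4}.$$

This is a standard linearization, proved in Appendix E in the uniform form that robustness requires.

### 3.2. Main results: the robust radius as a function of training time

#### 3.2.1. Separated centers

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $c,C>0$ such that, for every $t$ with $\max\{D,(K/\Delta)^{5C}\}\le t\le\exp(D^{1/3})$,*
$$\mathbb P\Big(\mathrm{mar}_{r(t)}(f_t;x,y)\ge\tfrac12\Big)\ge1-e^{-c\sqrt D},\qquad r(t)=c\,\alpha\,(K/\Delta)^{-C\log D/\log t}.$$

In particular, $r(t)=\Omega(\alpha)$ once $t\ge D^{\log_2(K/\Delta)}$. The next theorem shows that the exponent has the right order. It also shows that neither time nor data can substitute for the other.

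**Theorem 2.** *Let Assumption 2 hold, let $\alpha\le1/2$, let $K\le D^{1/4}$ be even, and let $D\le T\le D^{c\log K}$. There is a mixture satisfying Assumption 1 with $\Delta=1/2$ for which the following holds. Let $f$ be either*

1. *$f_t$ with $D\le t\le T$; or*
2. *$\hat f_t$ with $D\le n\le T$ and any $t\ge D$, on an event of probability $1-O(1/K)$ over the training set.*

*Then, with probability $1-O(K^{-1/2})$ over $(x,y)$,*
$$yf(\hat x)\ge\tfrac34\quad\text{and}\quad\mathrm{mar}_r(f;x,y)\le-\tfrac14,\qquad\text{where } r=CK^{-c\log D/\log T}.$$

#### 3.2.2. Orthonormal centers

Let $\kappa_2(s)=\sum_{j\ge2}a_js^j$, and define
$$\lambda_1=a_1\rho^2,\qquad\lambda_2=\kappa_2(\rho^2),\qquad \tau=\frac{D(\lambda_1+\lambda_2)}{(1-\rho^2)\,a_1\lambda_2},\qquad t^*=\frac\tau2\log K.$$

**Theorem 3** (Sharp transition to optimal robustness). *Fix $\alpha>0$, $\eta\in(0,1/2)$ and a kernel satisfying Assumption 2. Let the centers be orthonormal, with $K/2$ in each class, and let $D\ge K^8$. As $K\to\infty$, each statement below holds with probability $1-o(1)$ over $(x,y)$, uniformly in $t$. The constants depend on $\alpha,\eta,\kappa$.*

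1. *If $K^2\le t\le(1-\eta)t^*$, then $yf_t(\hat x)\ge\frac12$, but $\mathrm{mar}_r(f_t;x,y)\le-1$ for $r=Ce^{t/\tau}/\sqrt K=o(1)$.*
2. *If $(1+\eta)t^*\le t\le DK^{1/3}$, then $\mathrm{mar}_r(f_t;x,y)\ge c$ for $r=\frac{\sqrt2}2-\eta$.*

With balanced classes, every classifier has robust error at least $1/2$ at radius $\sqrt2/2$ (Min & Vidal, 2025, Proposition 1). The radius in part 2 is therefore optimal.

All the margins above are bounded away from zero, so Proposition 3 gives the following.

**Corollary 1.** *Let $T\ge D$, $n\ge T^3$ and $h\ge T^{10}$. With probability $1-O(T^{-1/4})$ over the data and the initialization, Theorem 1, part 1 of Theorem 2, and Theorem 3 hold for the two-layer ReLU network at their stated times up to $T$, with the margins halved.*

**Comparison with prior work: clustered data.** Relative to Min & Vidal (2025), Theorem 3 uses the ordinary ReLU, a random initialization and any fixed noise level, and Theorem 1 drops orthogonality. Their network needs far fewer neurons and far less time. Li et al. (2025) obtain robust ReLU networks by supplying cluster labels. Their negative result and that of Frei et al. (2023) concern classification losses outside the kernel regime, so they are consistent with ours.

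**Comparison with prior work: kernels and noise.** Bishop (1995) observed that input noise under the square loss penalizes derivatives. Kernel methods are known to learn in stages indexed by powers of $D$ (Ghorbani et al., 2021; Ghosh et al., 2022). Our results turn these two effects into worst-case guarantees far beyond the scale $\alpha/\sqrt D$.

Wang et al. (2022) and Melamed et al. (2023) find vulnerabilities inherited from the random initial function, which paired initialization cancels. Dohmatob & Bietti (2022) and Hou (2026) study kernel-regime robustness for regression. Robustness that appears long after accuracy has been observed experimentally (Humayun et al., 2024; van den Beemt et al., 2026), and Theorem 3 proves an instance of it. The mixture in Theorem 2 plants a non-robust feature in the sense of Ilyas et al. (2019).

**Limitations of our results.** We do not cover small initialization or the logistic loss. For general centers we reach a constant multiple of $\alpha$, not the exact optimum. We prove optimality in Theorem 3 only on a finite time window. The polynomial requirements on $D$, $n$ and $h$ are not optimized, and deeper networks are covered only through their kernels.

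#### 3.2.3. Proof sketch

Convexity forces the flow to do about as well as the flat classifier of Proposition 1, in both norm and loss. Proposition 2 then gives Theorem 1. That proposition rests on analyticity. The ReLU kernel is not smooth, but averaging over the many noise directions makes invariant functions nearly analytic. Smallness at the scale of the noise then spreads outward by Hadamard's three-circles theorem.

For Theorem 2, a flat polynomial of one weak feature fits the data with norm $o(\sqrt K)$. A function of such small norm cannot distinguish most of the individual clusters.

For Theorem 3, the flow is close to a two-dimensional linear system. Its fast mode fits the centers and creates a linear term of slope $\Theta(\sqrt K)$. Its slow mode, driven by the noise, erases this term at rate $1/\tau$. What remains behaves like a pReLU classifier.

## 4. Conclusion

In the kernel regime with the square loss, a ReLU network can acquire robustness on separated, low-dimensional Gaussian mixtures from the noise alone. The worst-case cost is quasi-polynomial. For balanced orthonormal centers, the optimal radius appears at time $\Theta(D\log K)$. Whether feature learning helps or hinders this mechanism remains open.

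## A. Basic results

**Noise.** For $x$ in cluster $k$, let $u=P\hat x$ and $\xi=u-\rho\mu_k$. Then
$$\|\xi\|\le\big|1-\rho\|x\|\big|+\|P(x-\mu_k)\|.$$
Since $\mathbb E\|x\|^2=\rho^{-2}$, Gaussian concentration gives, for integers $q\ge1$,
$$\mathbb E_k\|\xi\|^{2q}\le\big(C(d+q)/D\big)^q. \tag{A.1}$$
Here $C$ depends on $\alpha$ only when $\alpha>1$. The same argument shows that each coordinate of $\xi$ has second moment $O(1/D)$.

**Comparison.** For any $g\in\mathcal H$, convexity gives $\frac d{dt}\frac12\|f_t-g\|^2\le L(g)-L(f_t)$. Since $L(f_t)$ is non-increasing,
$$\tfrac12\|f_t-g\|^2+tL(f_t)\le\tfrac12\|g\|^2+tL(g).$$
Hence
$$\|g\|\le B\ \text{ and }\ tL(g)\le B^2\quad\Longrightarrow\quad\|f_t\|\le3B\ \text{ and }\ L(f_t)\le2B^2/t. \tag{A.2}$$

**Perturbation.** The Hessian of $L$ is a fixed positive semidefinite operator. So if $g_0=0$ and $\dot g_t=-\nabla L(g_t)+e_t$, then
$$\|g_t-f_t\|\le\int_0^t\|e_s\|\,ds. \tag{A.3}$$
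Both (A.2) and (A.3) also hold for $\widehat L$ and $\hat f_t$.

**Invariance.** Orthogonal maps fixing $E$ preserve the distribution (1) and act unitarily on $\mathcal H$. By uniqueness of the flow, $f_t$ is invariant.

## B. Robust classifiers for separated mixtures

### B.1. Proof of Proposition 1

We construct a polynomial $g$ of $Px$ such that $g-y_k$ vanishes to order $m+1$ at $\rho\mu_k$, for every $k$.

**Nearly orthogonal constraints.** On $E$, let $A_k=\frac12(I+\mu_k\mu_k^\top)$. We claim that
$$\|A_kA_l\|^2\le1-3\Delta^2/16\qquad(k\ne l).$$
We have $\|A_lv\|^2=\|v\|^2-\frac34\mathrm{dist}(v,\mathbb R\mu_l)^2$. This proves the claim for unit vectors $v$ at distance at least $\Delta/2$ from $\mathbb R\mu_l$. For any other unit $v$, the vector $A_lv$ is at distance at least $\frac{\sqrt3}2\Delta-\frac14\Delta\ge\frac12\Delta$ from $\mathbb R\mu_k$, and the same identity applies to $A_k$.

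On symmetric $j$-tensors over $E$, let $\Pi_k$ be the spectral projection of $A_k^{\otimes j}$ onto eigenvalues at least $2^{-m}$. Suppose $\Pi_kS=0$. In an orthonormal basis containing $\mu_k$, every monomial of $\langle S,z^{\otimes j}\rangle$ then has at least $m+1$ factors orthogonal to $\mu_k$. So this polynomial vanishes to order $m+1$ on $\mathbb R\mu_k$. Moreover,
$$\|\Pi_k\Pi_l\|\le4^m\|A_kA_l\|^j\le4^me^{-j\Delta^2/11}.$$

Let $p$ be the smallest even integer with $mp\ge11\Delta^{-2}\log(2K4^m)$. Then $mp\le C(m+\log K)/\Delta^2$.

For $j\ge mp$, consider $W:S\mapsto(\Pi_kS)_k$, mapping into the direct sum of the ranges. The diagonal blocks of $WW^*$ are identities, and the others have norm at most $1/(2K)$. Thus $WW^*\succeq I/2$. So there is $S_j$ with
$$\Pi_kS_j=y_k\mu_k^{\otimes j}\ \text{ for all }k,\qquad\|S_j\|\le\sqrt{2K}.$$

**Radial flatness.** Put $j_i=(m+i)p$ for $0\le i\le m$. Let $\ell_i=\prod_{i'\ne i}\frac{m+i'}{i'-i}$ be the Lagrange weights for extrapolating from these nodes to $0$. They satisfy
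$$\sum_i|\ell_i|\le(4m)^m/m!\le11^m,\qquad\sum_i\ell_i\,Q(j_i)=Q(0)\ \text{ whenever }\deg Q\le m.$$
Taking $Q$ to be falling factorials gives $\sum_i\ell_is^{j_i}=1+O((s-1)^{m+1})$. Therefore
$$g(z)=\sum_{i=0}^m\ell_i\,\rho^{-j_i}\langle S_{j_i},z^{\otimes j_i}\rangle$$
has the required flatness.

**Norm and loss.** Since $\alpha\le\Delta$, we have $\rho^{-j_i}\le e^{\Delta^2mp}\le C^mK^C$. Each $j_i$ is even, so $a_{j_i}\ge a_*(2mp)^{-3}$. Hence $\|g\|\le B_m$.

We have $|g-y_k|\le2B_m$ on the complex unit ball, which contains the ball of radius $1-\rho\ge\alpha^2/4$ around $\rho\mu_k$. The Schwarz lemma gives
$$|g(\hat x)-y_k|\le2B_m\big(4\|\xi\|/\alpha^2\big)^{m+1},$$
a bound that is trivially true when $\|\xi\|>\alpha^2/4$. By (A.1),
$$L(g)\le2B_m^2\big(C\alpha^{-4}D^{-2/3}\big)^{m+1}\le B_m^2D^{-m/2}.\qquad\square$$

### B.2. Proof of Proposition 2

**Coordinates.** By Markov's inequality and concentration, there is $\omega$ with $|\omega-\alpha|\le\alpha D^{-1/4}$ and
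$$\mathbb E_k\big[(f(\hat x)-y_k)^2\ \big|\ \|P^\perp x\|=\omega\big]\le2B^2D^{-m}.$$
Write a vector in the complexification of $E$ as $\zeta=\zeta_0\mu_k+\zeta_\perp$. With $w\cdot w$ the bilinear square, put
$$w=(1+\zeta_0)\mu_k+\alpha\zeta_\perp,\qquad N=w\cdot w+\omega^2.$$
Given $\|P^\perp x\|=\omega$, the projection $Px$ is the vector $w$ for
$$\zeta=D^{-1/2}(\alpha Z_0\mu_k+Z_\perp), \tag{B.1}$$
where $Z$ is standard Gaussian on $E$.

**Step 1: an analytic approximation.** Let $\|\zeta\|\le1/4$ in the Hermitian norm, and let $\vartheta=\arg(1+\zeta_0)$. Then $\cos2\vartheta\ge7/8$ and $\mathrm{Re}\,N>0$. Also
$$|N|\ge\mathrm{Re}(Ne^{-2i\vartheta})\ge\|w\|^2+\tfrac78\omega^2-\tfrac18\alpha^2\ge\|w\|^2+0.7\,\omega^2.$$

Let $v,v'$ be independent uniform unit vectors in $E^\perp$. The tensor
$$V_j(\zeta)=\mathbb E_v\Big(\frac{w+\omega v}{\sqrt N}\Big)^{\otimes j}$$
is holomorphic in $\zeta$, and
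$$\|V_j\|^2=\mathbb E\Big(\frac{\|w\|^2+\omega^2\langle v,v'\rangle}{|N|}\Big)^j.$$
The fraction has modulus at most $3/2$, and at most $1$ when $\zeta$ is real. Its modulus is at most $1-c\alpha^2$ unless $|\langle v,v'\rangle|>1/2$, an event of probability at most $2e^{-(D-d)/8}$.

Define $G(\zeta)=\sum_{j\le D/10}\langle f^{(j)},V_j(\zeta)\rangle-y_k$. Since $\|V_j\|^2\le2$ for these $j$, Cauchy–Schwarz gives
$$|G(\zeta)|\le3B\qquad(\|\zeta\|\le1/4). \tag{B.2}$$
For real $\zeta$, invariance shows that the full series equals $f(\hat x)-y_k$ at $x=w+\omega v$. Bounding its tail by Cauchy–Schwarz gives
$$|G(\zeta)-(f(\hat x)-y_k)|\le Be^{-c\alpha^2D}\qquad(\zeta\text{ real},\ \|\zeta\|\le1/4). \tag{B.3}$$

**Step 2: smallness on a tiny ball.** By (B.2), the degree-$i$ Taylor term of $G$ is at most $3B(4\|\zeta\|)^i$ in modulus. Let $Q$ be the sum of the terms of degree less than $m$. Then
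$$|G-Q|\le6B(4\|\zeta\|)^m\ \text{ if }\|\zeta\|\le\tfrac18,\qquad |Q|\le3B(16\|\zeta\|)^m\ \text{ otherwise}.$$
Under the law (B.1), these bounds and (B.3) yield
$$\|Q\|_{L^2}\le\sqrt2BD^{-m/2}+Be^{-c\alpha^2D}+6B\big(C(d+m)/D\big)^{m/2}\le B(CD^{-1/3})^m.$$

Expand $Q$ in orthonormal Hermite polynomials of $Z$. There are at most $(d+1)^m$ of degree less than $m$. By the three-term recurrence, each has modulus at most $2^m$ for complex $\|Z\|\le1$. Hence $|Q|\le B(CD^{-1/6})^m$ there. This region contains the ball $\|\zeta\|\le1/(4D)$, so
$$|G(\zeta)|\le BD^{-m/7}\qquad\big(\|\zeta\|\le1/(4D)\big). \tag{B.4}$$

**Step 3: propagation.** Apply Hadamard's three-circles theorem to (B.2) and (B.4) on each complex line through the origin. For $1/D\le s'\le1$, it gives
$$|G(\zeta)|\le3B(s')^{m/7}\qquad(\|\zeta\|\le s'/4).$$

Let $x'$ satisfy (2). Multiplying it by $\omega/\|P^\perp x'\|=1+O(s)$ leaves $\hat x'$ unchanged. The result has the form $w+\omega v$, with real $\zeta$ and $\|\zeta\|\le Cs/4$. If $Cs\le1$, the last display and (B.3) prove the proposition. If $Cs>1$, it follows from $|f-y_k|\le2B$. $\square$

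## C. Gradient flow on separated mixtures

### C.1. Proof of Theorem 1

Let $M=\log t/\log D\ge1$ and $m=\lfloor M\rfloor$. Apply Proposition 1 with order $m'=\lceil2M\rceil$, which is at most $\min\{4m,D^{1/3}\}$. The resulting $g$ satisfies $tL(g)\le B_{m'}^2$. By (A.2), for every $k$,
$$\|f_t\|\le3B_{m'},\qquad\mathbb E_k(f_t(\hat x)-y_k)^2\le4KB_{m'}^2D^{-m}.$$
So Proposition 2 applies with $B=3\sqrt KB_{m'}\le C^m(K/\Delta)^C$. Its bound is at most $1/2$ for
$$s=c\,(K/\Delta)^{-C_1/M},$$
with suitable constants $c,C_1$.

If $t\ge(K/\Delta)^{5C_1}$, then $s\ge cD^{-1/5}\ge D^{-1/4}$, as the proposition requires. A test point satisfies (2) with $s/2$ in place of $s$, except with probability $e^{-c\sqrt D}$. All its perturbations of norm at most $s\alpha/2$ then satisfy (2). $\square$

### C.2. Proof of Theorem 2

**The mixture.** Let $M=\log T/\log D$, $m=\lceil4M\rceil$ and $\delta=C_0K^{-1/(8m+4)}$, where $C_0$ is a large constant. Then $\delta\le C_0K^{-1/(44M)}$, and the upper bound on $T$ ensures $\delta\le1/2$. Take balanced labels and orthonormal vectors $e_*,e_0,e_1,\dots,e_K$. Set
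$$\mu_k=y_k\delta\,e_0+\tfrac1{\sqrt2}\,e_*+\sqrt{\tfrac12-\delta^2}\;e_k.$$
Distinct centers have inner product in $[1/4,3/4]$, so Assumption 1 holds with $\Delta=1/2$.

**A fit of small norm.** Let $g=Q\circ\ell$, where
$$\ell(z)=\frac{\sqrt2\,\langle z,e_0\rangle\langle z,e_*\rangle}{\rho^2\delta},\qquad Q(s)=\frac{\int_0^s(1-v^2)^m\,dv}{\int_0^1(1-v^2)^m\,dv}.$$
We have $\ell(\rho\mu_k)=y_k$. The absolute values of the coefficients of $Q$ sum to at most $C^m$, and
$$|Q(s)-y|\le(m+1)|s-y|^{m+1}(2+|s-y|)^m\qquad(y=\pm1).$$
Only even degrees between $2$ and $4m+2$ occur in $g$. So, with $B=(C_0/\delta)^{2m+1}=K^{1/4}$,
$$\|g\|\le B,\qquad|g(\hat x)-y|\le B\|\xi\|^{m+1}.$$
By (A.1), $L(g)\le B^2D^{-m/2}\le B^2T^{-2}$.

We claim that in both cases
$$\|f\|\le6K^{1/4},\qquad L(f)=O(K^{-1/2}). \tag{C.1}$$
In case 1 this follows from (A.2).

In case 2, Markov's inequality gives $\sum_i(g(\hat x_i)-y_i)^2\le2B^2T^{-1/2}$, except with probability $T^{-1/2}$. By concentration, distinct samples satisfy $|\langle\hat x_i,\hat x_{i'}\rangle|\le(1+\rho^2)/2$, except with probability $O(1/K)$. For some even $j=O(\alpha^{-2}\log T)$, diagonal dominance then gives $(\langle\hat x_i,\hat x_{i'}\rangle^j)_{i,i'}\succeq I/2$. The kernel Gram matrix therefore dominates $a_jI/2$.

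Thus a correction of norm at most $B$ turns $g$ into an exact interpolant. By (A.2), $\|\hat f_t\|\le6B$ and $\widehat L(\hat f_t)\le8B^2/t$ for all $t$.

The empirical means of $\phi\otimes\phi$ and $y\phi$ have mean-square error at most $1/n$, in Hilbert–Schmidt and $\mathcal H$ norm respectively. Hence
$$\mathbb E\sup_{\|f\|\le6B}|L(f)-\widehat L(f)|=O(B^2/\sqrt n)=O(K^{-3/2}).$$
Markov's inequality completes the proof of (C.1).

**The attack.** Match each positive cluster $k$ with a distinct negative cluster $k'$. Draw one fresh point $X_k$ from every cluster. For positive $k$, set $Y_k=X_k-2\delta e_0$.

Except with probability $O(1/K)$, the $K$ points $\hat Y_k,\hat X_{k'}$ have all pairwise inner products within $D^{-1/3}$ of $\rho^2(\frac12+\delta^2)\le\frac34$. The vectors $\phi(\hat Y_k)-\phi(\hat X_{k'})$ then have norm at most $2$ and mutual inner products $O(D^{-1/3})$. Their Gram matrix has norm at most $5$, so
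$$\sum_{k:\,y_k=1}\big(f(\hat Y_k)-f(\hat X_{k'})\big)^2\le5\|f\|^2\le180\sqrt K.$$
Only an $O(K^{-1/2})$ fraction of these differences exceed $1/2$ in absolute value.

By (C.1), $|f(\hat x)-y|\le1/4$ with probability $1-O(K^{-1/2})$. For a random positive $k$, it follows that $f(\hat Y_k)\le-1/4$ with probability $1-O(K^{-1/2})$. The negative class is symmetric, and the attack has norm $2\delta$. $\square$

## D. Gradient flow on orthonormal mixtures: proof of Theorem 3

In this appendix, constants depend on $\alpha,\eta,\kappa$. Write $x_k=\langle x,\mu_k\rangle$. Let $\bar\mu_\pm$ be the normalized sums of the centers in each class, and let $\nu=(\bar\mu_+-\bar\mu_-)/\sqrt2$. Let $J_k:E\to\mathcal H$ be the derivative of $\phi$ at $\rho\mu_k$, so that $(J_kv)(x)=\kappa'(\rho x_k)\langle v,x\rangle$. Since $\rho<1$, $\phi$ is smooth near $\rho\mu_k$ and $\|J_k\|=O(1)$.

**Step 1: within-cluster covariance.** Write $\Phi(u)=\mathbb E[\phi(\hat x)\mid u]=\phi(u)+\Psi(u)$. Since $\langle\phi(u'),\Phi(u)\rangle=\kappa(\langle u,u'\rangle)$, we have
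$$\langle\Psi(u),\Psi(u')\rangle=\mathbb E\,\kappa\big(\langle u,u'\rangle+b\langle v,v'\rangle\big)-\kappa(\langle u,u'\rangle).$$
Here $b^2=(1-\|u\|^2)(1-\|u'\|^2)$, and $v,v'$ are as in Appendix B.2.

Except with exponentially small probability, $\|u\|,\|u'\|\le(1+\rho)/2$. On this set, Taylor expansion shows that the right side equals
$$\frac{b^2\kappa''(\langle u,u'\rangle)}{2(D-K)}+O(D^{-3/2}),$$
and the numerator is Lipschitz in $(u,u')$. By (A.1),
$$\mathbb E_k\|\Psi\|^2=O(1/D),\qquad\mathbb E_k\|\Psi-\mathbb E_k\Psi\|^2=O(K^{1/2}D^{-3/2}).$$
Also $\phi(u)=\phi(\rho\mu_k)+J_k\xi+O(\|\xi\|^2)$. So $\Phi-\mathbb E_k\Phi$ equals $J_k(u-\mathbb E_ku)$ up to an $L^2$ error $O(K^{1/4}D^{-3/4})$. In operator norm, this gives
$$\mathcal C:=\frac1K\sum_k\mathrm{Cov}_k(\Phi)=\frac1K\sum_kJ_k\Sigma_kJ_k^*+O(K^{3/4}D^{-5/4}), \tag{D.1}$$
where $\Sigma_k=\mathrm{Cov}_k(u)$. By rotational symmetry about $\mu_k$,
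$$\Sigma_k=\beta I+O(1/D)\,\mu_k\mu_k^\top,\qquad \beta=\frac{1-\mathbb E_ku_k^2}{D-1}=\frac{1-\rho^2+O(D^{-1/2})}D.$$

**Step 2: a two-dimensional flow.** Put $\psi=\sqrt K\,\mathbb E[y\phi(\hat x)]$ and $\chi=K^{-1}\sum_kJ_k\nu$. By Step 1, $\psi$ is within $O(K/\sqrt D)=O(K^{-3})$ of $\psi^\circ=K^{-1/2}\sum_ky_k\phi(\rho\mu_k)$. Explicitly,
$$\psi^\circ(x)=a_1\rho\langle\nu,x\rangle+\frac1{\sqrt K}\sum_ky_k\kappa_2(\rho x_k),\qquad \chi(x)=\langle\nu,x\rangle\Big(a_1+\frac1K\sum_k\kappa_2'(\rho x_k)\Big). \tag{D.2}$$
By the reproducing property, the Gram matrix of $(\psi,\chi)$ is
$$\Gamma=\begin{pmatrix}\lambda_1+\lambda_2&a_1\rho\\a_1\rho&a_1\end{pmatrix}+O(1/K),\qquad\det\Gamma=a_1\lambda_2+O(1/K).$$

Define $g_t$ in the span of $\psi,\chi$ by $g_0=0$ and
$$\dot g=-\frac\varepsilon K\psi-\beta z\chi,\qquad\varepsilon=\langle g,\psi\rangle-\sqrt K,\qquad z=\langle g,\chi\rangle.$$
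The pair $(\varepsilon,z)$ starts at $(-\sqrt K,0)$ and follows the linear system with matrix $-\Gamma\,\mathrm{diag}(1/K,\beta)$. Since $K\beta=O(K/D)$, its two decay rates are
$$\lambda_f=\Theta(1/K),\qquad \lambda_s=\beta\,\frac{\det\Gamma}{\Gamma_{11}}\big(1+O(K\beta)\big)=\frac{1+O(1/K)}\tau.$$
The slow eigenvector is $(O(K\beta),1)$, and
$$z_t=\frac{\Gamma_{12}}{\sqrt K}\cdot\frac{e^{-\lambda_st}-e^{-\lambda_ft}}{\lambda_f-\lambda_s}.$$
Thus $g_t=p_t\psi+q_t\chi$ with $p_t,q_t=O(\sqrt K)$ at all times. For $K^2\le t\le DK^{1/3}$,
$$\varepsilon_t=O(K^{-1/2}),\qquad z_t=\Theta\big(\sqrt Ke^{-t/\tau}\big). \tag{D.3}$$

**Step 3: the true flow stays close.** The function $g=g_t$ is invariant, symmetric within each class, and odd under swapping the classes. Hence $\mathbb E_kg(\hat x)=y_k\langle g,\psi\rangle/\sqrt K$, and
$$\nabla L(g)=\frac\varepsilon K\psi+\mathcal Cg.$$
Differentiating (D.2) at $\rho\mu_k$, and using $\kappa_2'(0)=0$, gives
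$$J_k^*g=z\nu+O(1)\mu_k+O(K^{-1/2}),$$
where the last term is a vector of that norm. Since $z\langle\nu,\mu_k\rangle=O(1)$,
$$\Sigma_kJ_k^*g=\beta z\nu+D^{-1}\big(O(1)\mu_k+O(K^{-1/2})\big).$$

The functions $J_k\mu_k$ are power series in distinct variables with no constant term, so they are orthogonal. An average of them with bounded coefficients therefore has norm $O(K^{-1/2})$. With (D.1) and $D\ge K^8$, this yields
$$\|\mathcal Cg-\beta z\chi\|=O\big(1/(D\sqrt K)\big).$$
By (A.3), $\|f_t-g_t\|=O(K^{-1/6})$ for $t\le DK^{1/3}$.

**Step 4: the learned function.** Inverting $\Gamma$ and using (D.3), we get, in norm,
$$g_t=\frac{\sqrt K}{\lambda_2}(\psi^\circ-\rho\chi)+\frac{z_t}{a_1\lambda_2}\big((\lambda_1+\lambda_2)\chi-a_1\rho\,\psi^\circ\big)+O(K^{-1/2}).$$
On the unit ball, $\sum_k|\kappa_2(\rho x_k)|\le1$ and $\sum_k\kappa_2'(\rho x_k)=2a_2\rho\sum_kx_k+O(1)$. Substituting (D.2), we obtain, uniformly on the unit ball,
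$$f_t(x)=F(x)+z_t\big(\langle\nu,x\rangle+O(K^{-1/2})\big)+O(K^{-1/6}), \tag{D.4}$$
where
$$F(x)=\frac1{\lambda_2}\Big(\sum_ky_k\kappa_2(\rho x_k)-a_2\rho^2\big(\langle\bar\mu_+,x\rangle^2-\langle\bar\mu_-,x\rangle^2\big)\Big)=O(1).$$

**Before $t^*$.** The function $\sqrt K\psi^\circ/(\lambda_1+\lambda_2)$ equals $y_k$ at $\rho\mu_k$ and has norm $O(\sqrt K)$. By (A.1), its loss is $O(K^2/D)$. Applying (A.2) at time $K^2$ gives $L(f_t)=O(1/K)$ for all $t\ge K^2$. This proves the claim on clean accuracy.

Now let $x'=x-yr\nu$, with $r=Ce^{t/\tau}/\sqrt K=o(1)$ and $C$ large. With probability $1-o(1)$, we have $y\langle\nu,x\rangle\le2/\sqrt K$ and $\|x'\|\le2+\alpha$. Then $y\langle\nu,\hat x'\rangle\le-r/(4+2\alpha)$. By (D.3) and (D.4), $yf_t(\hat x')\le-1$ once $C$ is large enough.

**After $t^*$.** Here $z_t=O(K^{-\eta/2})$, so $f_t=F+o(1)$ uniformly. By symmetry, take $x$ in a positive cluster $k$. With probability $1-o(1)$, we have $\|P(x-\mu_k)\|=o(1)$ and $\|x\|\le2+\alpha$.

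Let $\|x'-x\|\le\sqrt2/2-\eta$ and $u=P\hat x'$. Let $u_{-k}$ be $u$ with coordinate $k$ removed. By Cauchy–Schwarz,
$$u_k-\|u_{-k}\|\ge\frac{1-\sqrt2\,\|Px'-\mu_k\|}{\|x'\|}\ge c.$$
For $j\ge3$,
$$\sum_ly_lu_l^j\ge u_k^j-\|u_{-k}\|^j\ge c^j.$$
For $j=2$, we use
$$\langle\bar\mu_+,u\rangle^2\le\sum_{l\ne k,\ y_l=1}u_l^2+O(K^{-1/2}).$$
It shows that the quadratic part of $\lambda_2F$ is at least $a_2\rho^2(u_k^2-\|u_{-k}\|^2)-O(K^{-1/2})$. Summing over $j$ gives $F(\hat x')\ge\kappa_2(\rho c)/\lambda_2-o(1)$, which is bounded away from zero. $\square$

## E. From the network to the kernel flow

**ReLU kernels.** Let $b_j=4^{-j}\binom{2j}j$, which is of order $(j+1)^{-1/2}$. The kernel of Proposition 3 has $\kappa(1)=1$, $a_0=1/(2\pi)$ and $a_1=1/2$. It has no other odd terms, and
$$a_{2j}=\frac{b_{j-1}}{2\pi}\Big(\frac2{2j-1}-\frac1{2j}\Big)\ge cj^{-3/2}.$$
So it satisfies Assumption 2.

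For deeper networks, consider the arc-cosine kernel $\pi^{-1}\big(\sqrt{1-s^2}+s(\pi-\arccos s)\big)$. Its coefficients are nonnegative, its linear coefficient is $1/2$, and its even coefficients are of order $j^{-5/2}$. Each iterate of this kernel thus dominates half of the previous iterate, coefficient by coefficient. The tangent kernel is such an iterate plus a series with nonnegative coefficients (Jacot et al., 2018). After normalization, it also satisfies Assumption 2.

**Proof of Proposition 3.**

*Sampling.* The flow $f_t$ solves the empirical flow equation with error $e_t=\nabla\widehat L(f_t)-\nabla L(f_t)$. We have $\mathbb E\|e_t\|^2\le2L(f_t)/n\le1/n$. By (A.3) and Markov's inequality, $\sup_{t\le T}\|f_t-\hat f_t\|\le T^{-1/4}$ with probability at least $1-T^{-1/4}$.

*Movement of the weights.* An absolutely continuous function has derivative zero almost everywhere on its zero set. So the chain rule holds along the trajectory for any choice of $\sigma'(0)$. The loss is therefore non-increasing, and the residuals $r_i=f(\hat x_i;\theta)-y_i$ satisfy $\frac1n\sum_i|r_i|\le1$.

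With probability at least $1-1/h$, every $\|w_j(0)\|$ is at most $R=\sqrt D+2\sqrt{\log h}$. We have $|\dot v_j|\le\|w_j\|/\sqrt h$ and $\|\dot w_j\|\le|v_j|/\sqrt h$. Hence each $v_j$ and $w_j$ moves by at most $b=2RT/\sqrt h$ up to time $T$.

*The tangent kernel.* For unit $x$, we have $\frac d{dt}f(x;\theta)=-\frac1n\sum_ir_i\Theta_t(x,\hat x_i)$, where
$$\Theta_t(x,x')=\frac1h\sum_j\Big(\sigma(\langle w_j,x\rangle)\sigma(\langle w_j,x'\rangle)+v_j^2\,\sigma'(\langle w_j,x\rangle)\sigma'(\langle w_j,x'\rangle)\langle x,x'\rangle\Big).$$
At initialization, its mean is $\kappa(\langle x,x'\rangle)$.

Consider the two summands, truncated to $\|w\|\le R$, and the indicators of the slabs $\{w:|\langle w,x\rangle|\le b\}$. These classes have pseudo-dimension $O(D)$ (Goldberg & Jerrum, 1995). With probability $1-O(1/h)$, their empirical means are uniformly within $O(R^2\sqrt{D\log h/h})$ of their expectations. The truncation changes the expectations by $O(1/h)$.

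A neuron can change its activation at $x$ only if it starts in the corresponding slab, which has probability at most $b$. Therefore, uniformly over unit $x,x'$ and $t\le T$,
$$|\Theta_t(x,x')-\kappa(\langle x,x'\rangle)|\le\epsilon:=CR^2\big(T+\sqrt{D\log h}\big)/\sqrt h.$$

*Conclusion.* Let $g_t=-\int_0^t\frac1n\sum_ir_i\phi(\hat x_i)\,ds\in\mathcal H$. Then $|f(x;\theta(t))-g_t(x)|\le T\epsilon$ on the sphere. So $g_t$ solves the empirical flow equation with error at most $T\epsilon$, and (A.3) gives $\|g_t-\hat f_t\|\le T^2\epsilon$. Finally, $h\ge T^{10}$ and $T\ge D$ imply $(T+T^2)\epsilon\le T^{-1/4}$. $\square$
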